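# Learning to Switch Among Four Modes Is Computationally Hard, Even with Exactly Linear Continuation Values

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computational cost of learning an optimal switching policy from sample paths, when the continuation values are exactly linear in given features. Polynomially many paths always suffice. With two modes, which covers optimal stopping, backward least squares also runs in polynomial time. We first construct a finite family of low-degree polynomials that four-mode Bellman backups magnify, up to residuals that have no low-degree Fourier coefficients. We then use this family to prove that, under the sparse learning parity with noise assumption, no polynomial-time learner exists for four modes. Hardness begins as soon as the horizon is more than logarithmic in the feature dimension, and this threshold is sharp. Finally, we deduce that reinforcement learning with a linear optimal action-value function remains hard with two actions and coverability at most eight.

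## 1 Introduction

In an optimal switching problem, a controller moves among a few operating modes while watching a random process that it cannot influence. A power plant may be off, on standby, or running at one of two levels while prices fluctuate. The uncontrolled process is often high dimensional and known only through recorded paths. No exploration is needed, because the return of every policy can be computed on every recorded path.

The standard approach estimates continuation values by regression on features, backward in time. For optimal stopping, Tsitsiklis & Van Roy (1999; 2001) observed that both the Bellman backup and the regression are nonexpansive in the $L^2$ norm of the uncontrolled process. Errors therefore add up instead of multiplying, and it is enough that the features represent the true continuation values. Regression is also widely used with more modes (Carmona & Ludkovski, 2008), but there this argument loses a constant factor at every date. As far as we know, it has remained open whether some other algorithm is efficient for every fixed number of modes under the same hypothesis.

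The question is also a basic test case for reinforcement learning (RL). Learning with a linear optimal action-value function is computationally hard in general (Kane et al., 2022), but in those hard instances the agent steers through exponentially many states. One could hope that hardness disappears when the agent controls only a few.

In this paper, we answer the question negatively, under a standard average-case assumption. Two bits of controlled state are enough for hardness. We make three contributions.

(i) **Invisible amplification.** For every $k$, we construct a finite family of degree-eight polynomial value functions that four-mode backups reproduce at a strictly larger scale. All residuals have degree at least $k$ in every Fourier term (Theorem 1). This result is unconditional.

(ii) **Hardness with four modes.** Under sparse learning parity with noise (LPN), no polynomial-time algorithm learns a near-optimal policy, whatever form of policy it outputs (Theorem 2). The result holds for every horizon $T=\omega(\log d)$, where $d$ is the number of features. Horizons $T=O(\log d)$ are tractable.

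(iii) **Hardness under constant coverage.** The same conclusion holds for online and offline RL with linear $Q^*$, two actions, and coverability at most eight (Corollary 1).

### 1.1 Related Work

Regression methods for stopping were developed by Tsitsiklis & Van Roy (2001) and Longstaff & Schwartz (2001). Egloff (2005) gave a statistical analysis of both. Aïd et al. (2014) proved convergence rates for switching with local basis functions, and Della Vecchia & Filipović (2025) studied error propagation in regression-based stochastic control. Switching is a Markov decision process (MDP) with exogenous inputs, a model studied by Sinclair et al. (2023) and Liang et al. (2026). Policy search on reusable paths is statistically efficient (Ng & Jordan, 2000), but requires solving a nonconvex problem.

Statistical lower bounds under value realizability were proved by Weisz et al. (2021), Wang et al. (2021), and Foster et al. (2022). From the first two we borrow the device of a signal that decays geometrically along the horizon. Kane et al. (2022) and Liu et al. (2023) proved computational lower bounds by reduction from satisfiability. Golowich et al. (2024) used LPN to separate exploration from regression in block MDPs. Coverability was introduced by Xie et al. (2023). Mhammedi et al. (2024) showed that coverability and $Q^*$-realizability permit sample-efficient learning when the simulator can be reset. In supervised learning, Daniely (2016) combined noisy sparse parities with polynomials that behave well on typical inputs, and Diakonikolas & Kane (2022) hid tail events by matching moments. We use both ideas.

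Two features separate our result from these lower bounds. The number of controlled states is an absolute constant, so exploration and distribution shift play no role. Also, the learner sees the reward of every action in every mode, so the problem is statistically easy and the obstruction is purely computational.

## 2 Background and Problem Formulation

Let $X_0,\dots,X_T$ be an uncontrolled Markov chain, and let the modes be $0,\dots,K-1$. The initial mode is given. At time $t$, a controller in mode $i$ observes $X_t$ and picks its next mode $j$ from a nonempty set $A_t(X_t,i)$. It earns $r_t(X_t,i,j)\in[-1,1]$. The optimal values and the *continuation values* satisfy $C_T=0$ and

$$V_t(x,i)=\max_{j\in A_t(x,i)}\{r_t(x,i,j)+C_t(x,j)\},\qquad C_t(x,j)=\mathbb E[V_{t+1}(X_{t+1},j)\mid X_t=x].$$

**Assumption 1 (Linear Continuation Values).** There are features $\phi_t(x)\in\mathbb R^d$ with $\|\phi_t(x)\|_2\le1$, and unknown weights with $\|w_{t,j}\|_2\le B$, such that $C_t(x,j)=\phi_t(x)^\top w_{t,j}$. The bound $B\ge1$ is known.

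A *sample path* lists, for every $t$, the state $X_t$, its features, and the full tables $A_t(X_t,\cdot)$ and $r_t(X_t,\cdot,\cdot)$. A learner receives independent sample paths. It *has accuracy $\varepsilon$* if, with probability at least $2/3$, it outputs a policy whose expected return is within $\varepsilon$ of optimal. The policy may be randomized and history dependent. A polynomial-time learner must output a policy whose actions are computable in polynomial time.

The next proposition records what known techniques give. We prove it in Appendix A for comparison with the lower bound.

**Proposition 1.** *Under Assumption 1, accuracy $\varepsilon$ can be achieved*

*(i) with $\tilde O(dKT^3/\varepsilon^2)$ paths and unrestricted computation;*

*(ii) in time $\mathrm{poly}(d,T,B,1/\varepsilon)$ if $K=2$;*

*(iii) in time $\mathrm{poly}(d,K^T,B,1/\varepsilon)$ for any $K\ge2$.*

The search in part (i) could be carried out efficiently if $\mathrm P=\mathrm{NP}$, so a lower bound needs a complexity assumption. An *$\ell$-sparse equation with bias $\beta$* for a secret $s\in\{\pm1\}^n$ is a pair $(J,y)$. Here $J$ is a uniform $\ell$-subset of $[n]$, and $y\in\{\pm1\}$ has conditional mean $\beta\prod_{i\in J}s_i$.

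**Assumption 2 (Sparse LPN).** There is a rational $\beta\in(0,1)$ such that, for every $c$, some $\ell\ge3$ has the following property. No randomized polynomial-time algorithm distinguishes, with advantage at least $1/2$ for all large $n$, between

- $n^c$ independent $\ell$-sparse equations with bias $\beta$ for a uniform secret, and
- the same number of equations with independent uniform labels.

Assumptions of this form go back to Alekhnovich (2003) and are used in cryptography (Applebaum et al., 2010). They are supported by statistical query and sum-of-squares lower bounds (Feldman et al., 2018; Kothari et al., 2017).

## 3 Invisible Amplification

In this section, we construct value functions that grow under Bellman backups although their residuals contain only long parities.

### 3.1 Profiles, Backups, and the Challenges

Fix $k\ge2$. All functions in this section are rational valued and defined on a cube $\{\pm1\}^N$. Write $\chi_S(\xi)=\prod_{j\in S}\xi_j$ and $\hat f(S)=\mathbb E_\xi[f\chi_S]$, where $\xi$ is uniform. Let $f^{<k}=\sum_{|S|<k}\hat f(S)\chi_S$. We call $f$ *invisible* if $f^{<k}=0$.

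A *profile* is a triple $e=(e_1,e_2,e_3)$ of functions of degree at most eight. It represents the continuation values of modes $1,2,3$. Mode $0$ is absorbing, and we set $e_0=0$. A *switching map* $G$ acts pointwise by

$$(Ge)_i=\max_{j\in A_i}\{a_{ij}+e_j\},\qquad i=1,2,3,$$

where $A_i\subseteq\{0,1,2,3\}$ has one or two elements and the $a_{ij}$ are rational constants.

Let $\mathcal C$ be a set of profiles. A *backup* of $\mathcal C$ is a finite average $\sum_m\pi_mG_me^m$, with rational probabilities $\pi_m$, switching maps $G_m$, and $e^m\in\mathcal C$. A backup may have large degree. We call $\mathcal C$ *closed* if it contains every profile that differs from one of its backups by a triple of invisible functions. Let $\mathrm{cl}(\mathcal E)$ be the smallest closed set containing $\mathcal E$. A positive rational multiple of a closed set is closed, because the constants $a_{ij}$ can be rescaled.

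We want a finite set $\mathcal E$ of nonconstant profiles and a number $\rho>1$ with $\rho\mathcal E\subseteq\mathrm{cl}(\mathcal E)$. There are two challenges.

(i) *Backups do not expand.* For any two points $\xi,\xi'$, the quantity $\max_i|e_i(\xi)-e_i(\xi')|$ for a backup is at most its largest value among the inputs. All growth must therefore come from invisible residuals. At the same time, the intermediate Fourier levels created by each maximum must cancel exactly.

(ii) *There are only three working modes.* An invisible residual can raise a function on a small set. Turning such local gains into a gain everywhere takes many candidates, and their number grows with $k$. We cannot store them in separate modes.

### 3.2 A Self-Amplifying Family

Define

$$H=k+6,\qquad L=H+1,\qquad b=\frac1{8L^3},\qquad \gamma=\frac1{4L^4},\qquad \zeta=\frac{\gamma b}{4k(2N)^k}.$$

Choose $N\ge H$ so large that

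$$6NH\exp\Big(-\tfrac12\sqrt{Nb/(3H)}\Big)\le\zeta. \tag{1}$$

This is possible because the left side decays faster than any power of $N$. Set

$$u(\xi)=|\{j\le H:\xi_j=1\}|,\qquad q=\frac{u(u+1)}{2L},\qquad P[f]=(u,\;q+f,\;0).$$

We use two finite families of nonnegative functions of degree at most six:

$$\mathcal F_1:\quad f_{S,\sigma}=\frac bk\,|\{j\in S:\xi_j=\sigma_j\}|,\qquad S\subseteq[N],\ 1\le|S|<k,\ \sigma\in\{\pm1\}^S,$$

$$\mathcal F_2:\quad f_z=\Big(\frac{\langle z,\xi\rangle}{N}\Big)^4(NH+2u-q),\qquad z\in\{\pm1\}^N.$$

The functions in $\mathcal F_1$ are at most $b$. Those in $\mathcal F_2$ are usually below $b$ but have tall peaks at $\xi=\pm z$. The next two lemmas show that any small multiple of such a function can be grown to full size.

**Lemma 1.** *Let $\mathcal C$ be closed, and let $f$ have degree at most six with $0\le f\le b$. If $P[\alpha f]\in\mathcal C$ for some rational $\alpha\in(0,1]$, then $P[f]\in\mathcal C$.*

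**Lemma 2.** *Let $\mathcal C$ be closed and contain $P[g]$ for all $g\in\mathcal F_1$. Let $f\ge0$ have degree at most six, with $\mathbb E_\xi(f-b)_+\le\zeta$. If $P[\alpha f]\in\mathcal C$ for some rational $\alpha\in(0,1]$, then $P[f]\in\mathcal C$.*

**Theorem 1.** *Let $\mathcal E=\{P[f]:f\in\mathcal F_1\cup\mathcal F_2\}$ and $\rho=1+2^{-N}$. Then $\rho\mathcal E\subseteq\mathrm{cl}(\mathcal E)$.*

The proof, in Appendix B, is a feedback loop. The parity of $u$ is invisible, and it lets us enlarge $f$ in the second mode while the first mode stays intact. Once $f_z$ has reached full size, its peaks are tall enough to raise $u$ at $\xi=\pm z$. Averaging over $z$ then multiplies $u$ by the same factor at every point. The candidates are indexed by the randomness of the backups, so they need no additional modes.

## 4 Hardness of Learning to Switch

We now turn Theorem 1 into a switching problem. Consider the profile

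$$e^\circ=\Big(u,\ q+f_{\{1\},+1},\ q+\frac b{2k}\Big),\qquad\text{for which}\quad e^\circ_2-e^\circ_3=\frac{b}{2k}\,\xi_1. \tag{2}$$

It belongs to $\mathrm{cl}(\mathcal E)$ by the elementary operations of Appendix B.1.

**The graph.** Membership in a closure has a finite derivation, which is an acyclic graph. Each node $\nu$ carries a profile $e^\nu$. Each outgoing edge $\nu\to\nu'$ carries a probability $\pi$ and a switching map $G$. The *residual* at $\nu$ is

$$R^\nu=e^\nu-\sum_{\nu\to\nu'}\pi\,Ge^{\nu'}. \tag{3}$$

Take a derivation of $e^\circ$ from $\mathcal E$, with root $e^\circ$. Below it, for $m=1,\dots,M$, attach a derivation of $\rho^{-(m-1)}\mathcal E$ from $\rho^{-m}\mathcal E$. These are scaled copies of one derivation given by Theorem 1. Join each bottom node by an identity edge to a sink with profile zero.

Every residual is invisible, except at the bottom nodes. There is a rational $U\ge1$, depending only on $k$, that bounds all profiles, constants $a_{ij}$, and residuals in absolute value. The bottom residuals are at most $U\rho^{-M}$. Let $T$ exceed the length of the longest path by one, so that $T=O_k(M)$. Finally, give the sink an identity loop.

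**The instance.** Fix $s\in\{\pm1\}^n$ with $n\ge N$. Put $\lambda=\beta^N/(2^NU)$. For $S\subseteq[N]$, put $\beta_S=\beta^N$ if $|S|\ge k$, and $\beta_S=\rho^{-M}\beta^N$ otherwise. Let $\tau$ be uniform on $\{1,\dots,T\}$ and unobserved until it occurs.

- At time $0$, the chain reveals a uniform tuple $I=(I_1,\dots,I_N)$ of distinct indices in $[n]$ and starts at the root. Write $\xi_j=s_{I_j}$. The controller chooses mode $2$ or $3$, with reward zero.
- At times $1\le t<\tau$, the chain follows a random outgoing edge. The switching map on that edge lets mode $i\ge1$ move to $j\in A_i$, with reward $\lambda a_{ij}/(T-t)$.
- At time $\tau$, the chain reveals a uniform set $S\subseteq[N]$ and a label $y\in\{\pm1\}$ with conditional mean $\beta_S\chi_S(\xi)$. Every mode stays fixed. Mode $i\ge1$ earns $\lambda2^N\hat R^\nu_i(S)\,y/\beta_S$, where $\nu$ is the last node visited.

From time $1$ on, mode $0$ is absorbing with reward zero. After $\tau$, all modes stay fixed and all rewards vanish. The state $X_t$ records everything revealed so far. The secret affects a path only through its single label $y$.

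**Proposition 2.** *The rewards lie in $[-1,1]$. Assumption 1 holds with $d=3\sum_{j\le8}\binom nj$, with $B=\sqrt d$, and with an efficiently computable feature map that does not depend on $s$. The optimal first action is mode $2$ if $s_{I_1}=1$, and mode $3$ otherwise. The other action loses $\Gamma=\lambda b/(2kT)$.*

A good policy must therefore predict the secret, while its training paths can be produced from noisy parities. Algorithm 1 summarizes the reduction.

> **Algorithm 1: Distinguisher built from a learner**
>
> Input: $\ell$-sparse equations on $n+1$ variables.
>
> 1. **for** each guess of $s_{n+1}\in\{\pm1\}$ **do**
> 2. &emsp;Combine input equations into noisy parities of lengths between $k=\ell^2$ and $N$.
> 3. &emsp;Generate paths, using these parities as labels when $|S|\ge k$ and fair coins otherwise.
> 4. &emsp;Run the learner, and use the first action of its policy to predict bits of $s$.
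> 5. &emsp;Accept if the predicted parities have empirical correlation at least $\beta/4$ with the labels of $n$ fresh equations.
> 6. Reject if neither guess led to acceptance.

**Theorem 2.** *Suppose Assumption 2 holds. For every integer $c\ge1$ there is a constant $C$ with the following property. No polynomial-time learner using at most $d^c$ paths has accuracy $1/(C\log d)$, for all large $d$, on all instances of Assumption 1 with*

$$K=4,\qquad |A_t(x,i)|\le2,\qquad B=\sqrt d,\qquad T\le C\log d.$$

*In particular, no learner for four modes runs in time $\mathrm{poly}(d,T,B,1/\varepsilon)$.*

Idle dates can be appended to an instance. Thus polynomial-time learning is impossible for every horizon $T=\omega(\log d)$ that is polynomially bounded in $d$. By Proposition 1(iii), it is possible for every $T=O(\log d)$. On the hard instances, $\tilde O(d)$ paths suffice with unrestricted computation.

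For the next statement, an MDP has *coverability at most $\kappa$* if there are distributions $\mu_t$ such that the state-action law of every policy at time $t$ is at most $\kappa\mu_t$.

**Corollary 1.** *Under Assumption 2, no polynomial-time algorithm learns a near-optimal policy in all episodic MDPs with linear $Q^*$, two actions, and coverability at most eight. This holds even if the algorithm has both online episodes and independent transitions drawn from the covering distributions.*

## 5 Conclusion and Future Work

We have shown that the polynomial-time guarantee for optimal stopping does not extend to four modes, for any algorithm, unless sparse LPN is easy. Exact realizability, complete hindsight, and constant coverage do not suffice together.

Our results do not decide the case of three modes. The construction uses an absorbing mode, a mode that holds $u$, and two modes to enlarge $f$, and we do not know how to remove one. The lower bound also does not cover simulators that can restart from an intermediate state, since many labels for the same tuple $I$ reveal the corresponding secret bits. Determining the best superpolynomial running time for a fixed number of modes is another open question.

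## References

Aïd, R., Campi, L., Langrené, N., and Pham, H. A probabilistic numerical method for optimal multiple switching problems in high dimension. *SIAM J. Financial Math.*, 2014.

Alekhnovich, M. More on average case vs approximation complexity. *FOCS*, 2003.

Applebaum, B., Barak, B., and Wigderson, A. Public-key cryptography from different assumptions. *STOC*, 2010.

Carmona, R. and Ludkovski, M. Pricing asset scheduling flexibility using optimal switching. *Applied Mathematical Finance*, 2008.

Daniely, A. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

Della Vecchia, A. and Filipović, D. Error propagation in dynamic programming: From stochastic control to American option pricing. arXiv:2509.20239, 2025.

Diakonikolas, I. and Kane, D. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.

Egloff, D. Monte Carlo algorithms for optimal stopping and statistical learning. *Annals of Applied Probability*, 2005.

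Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Computing*, 2018.

Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.

Kothari, P., Mori, R., O'Donnell, R., and Witmer, D. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

Liang, H., Cheng, J., Sinclair, S., and Du, Y. Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694, 2026.

Liu, S., Mahajan, G., Kane, D., Lovett, S., Weisz, G., and Szepesvári, C. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.

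Longstaff, F. and Schwartz, E. Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies*, 2001.

Mhammedi, Z., Foster, D., and Rakhlin, A. The power of resets in online reinforcement learning. *NeurIPS*, 2024.

Ng, A. and Jordan, M. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

Sinclair, S. et al. Hindsight learning for MDPs with exogenous inputs. *ICML*, 2023.

Tsitsiklis, J. and Van Roy, B. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automatic Control*, 1999.

Tsitsiklis, J. and Van Roy, B. Regression methods for pricing complex American-style options. *IEEE Trans. Neural Networks*, 2001.

Wang, R., Foster, D. P., and Kakade, S. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

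Weisz, G., Amortila, P., and Szepesvári, C. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.

# Appendix

## A Proof of the Result in Section 2

**Proof of Proposition 1.** (i) Consider the greedy policies indexed by $w\in\mathbb R^p$, where $p=dK(T+1)$, with a fixed tie-breaking rule. This class contains an optimal policy. On $m$ paths, all returns are determined by the signs of at most $mK^3(T+1)$ affine functions of $w$. Hence there are at most $(O(mK^3T))^p$ return vectors. Symmetrization and Massart's finite-class lemma bound the expected uniform deviation of the empirical returns by $O(T\sqrt{p\log(mKT)/m})$. Maximizing the empirical return proves the claim.

For the other parts, let $\|\cdot\|$ be the $L^2$ norm under the law of the current state. Let $\mathcal H=\{\phi_t^\top w:\|w\|_2\le2B\}$. Consider a target bounded by $O(B)$, with conditional mean $\mu$. Constrained least squares on fresh paths returns $\tilde f\in\mathcal H$ with excess risk at most $\alpha^2$, with failure probability $\delta$, in time $\mathrm{poly}(d,B,1/\alpha,1/\delta)$. By convexity, $\tilde f$ is within $\alpha$ of the projection of $\mu$ on $\mathcal H$. Projection is nonexpansive, so

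$$\|\tilde f-f\|\le\|\mu-f\|+\alpha\qquad\text{for every }f\in\mathcal H. \tag{4}$$

We take $\delta=1/(3KT)$ and use a union bound.

(ii) Let $D_t=C_t(\cdot,1)-C_t(\cdot,0)$. For each $i$, the quantity $V_t(x,i)-C_t(x,0)$ is a known nondecreasing 1-Lipschitz function of $D_t(x)$. The difference of two such functions is 1-Lipschitz. Thus $D_{t-1}=\mathbb E[g_t(X_t,D_t(X_t))\mid X_{t-1}]$ for a known $g_t$ that is 1-Lipschitz in its second argument.

Regress $g_t(X_t,\tilde D_t(X_t))$ on $\phi_{t-1}$, starting from $\tilde D_T=0$. By (4) and Jensen's inequality, $\|\tilde D_t-D_t\|\le T\alpha$ for all $t$. The loss of the greedy policy is the expected sum of its one-step gaps. It is therefore at most $\sum_t\mathbb E|\tilde D_t-D_t|\le T^2\alpha$.

(iii) Regress each mode separately, and put $\epsilon_t=\max_j\|\tilde C_t(\cdot,j)-C_t(\cdot,j)\|$. The maximum of $K$ absolute errors has norm at most $\sqrt K\epsilon_t$. So (4) gives $\epsilon_{t-1}\le\sqrt K\epsilon_t+\alpha$. The greedy policy loses at most $2\sqrt K\sum_t\epsilon_t\le2T^2K^{(T+1)/2}\alpha$. Choosing $\alpha$ accordingly proves (ii) and (iii). ∎

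## B Proofs of the Results in Section 3

### B.1 Elementary Operations

Rational convex combinations of backups are backups. Adding a rational constant to one component of a backup also gives a backup. A closed set $\mathcal C$ is preserved by the following operations, all with zero residual.

- **(O1)** Take a rational convex combination of profiles.
- **(O2)** Replace one component by a rational convex combination of $e_0,\dots,e_3$ plus a rational constant. To do so, average the maps that copy a single component.
- **(O3)** If $e_1=u$, replace $e_2$ or $e_3$ by $q$. This uses $q=\frac1L\sum_{j=0}^H\max\{0,u-j\}$.

By (O3) and (O1),

$$P[f]\in\mathcal C\ \Longrightarrow\ P[\alpha f]\in\mathcal C\quad\text{for all rational }\alpha\in[0,1]. \tag{5}$$

### B.2 One Round of Amplification

For $h,v\in\{0,\dots,H\}$, define

$$\theta_h(v)=\frac{(v-h)^2-1/4}{L^2},\qquad \omega_h(v)=\theta_h(v)+\frac{(-1)^{v-h}}{2L^2}.$$

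Checking the cases $|v-h|=0$, $|v-h|=1$, and $|v-h|\ge2$ gives

$$\frac1{4L^2}\le\omega_h(v)\le1. \tag{6}$$

In contrast, $\theta_h(v)$ is negative when $v=h$ and positive otherwise.

Let $f\ge0$ have degree at most six. Put $\Delta_h=(\omega_h(u)f-b)_+/L$, and define

$$Y_h[f]=\Big(u,\ q+f,\ q+f-\frac{\omega_h(u)f}{L}+\Delta_h\Big),\qquad Z_h[f]=\Big(u,\ q+f,\ q+f-\frac{\theta_h(u)f}{L}\Big).$$

The triple $Z_h[f]$ has degree at most eight, so it is a profile.

**Lemma 3.** *Let $\mathcal C$ be closed.*

*(a) If $P[f]\in\mathcal C$, then $Y_h[f]$ is a backup of $\mathcal C$ for every $h$.*

*(b) The function $(\omega_h(u)-\theta_h(u))f$ is invisible.*

*(c) If $Z_h[f]\in\mathcal C$ for every $h$, then $P[(1+\gamma)f]\in\mathcal C$.*

*Proof.* (a) For $v\in\{0,\dots,H\}$, let

$$\Lambda_v=q-\frac{(u-v)^2}{2L}=\frac{2v+1}{2L}\,u-\frac{v^2}{2L}.$$

The coefficient of $u$ lies in $(0,1)$. So $\Lambda_v$ is a convex combination of $0$ and $u$, plus a constant. By (6) and (O2), $\mathcal C$ contains $(u,q+f,g_v)$, where

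$$g_v=(1-\omega_h(v))(q+f)+\omega_h(v)\Lambda_v+b=q+f+b-\omega_h(v)\Big(f+\frac{(u-v)^2}{2L}\Big).$$

If $u\ne v$, the subtracted term is at least $1/(8L^3)=b$. Hence

$$\max\{q+f,\,g_v\}=q+f+\mathbf 1\{u=v\}\,(b-\omega_h(u)f)_+.$$

Place this maximum, minus $b/L$, in the third component, and average over uniform $v$. The identity $(b-x)_+-b=-x+(x-b)_+$ shows that the result is $Y_h[f]$.

(b) This function is a constant multiple of $\chi_{[H]}f$. Since $f$ has degree at most six, every Fourier term has degree at least $H-6=k$.

(c) Apply the map $e\mapsto(e_1,\max\{e_2,e_3\},0)$ to $Z_h[f]$. The second component becomes $q+f+\mathbf 1\{u=h\}f/(4L^3)$. Its average over uniform $h$ is $q+(1+\gamma)f$. ∎

### B.3 Proof of Lemma 1

Suppose $P[g]\in\mathcal C$, where $g=\alpha f$ and $\alpha\le1$. Then $g\le b$, so (6) shows that the term $\Delta_h$ for $g$ vanishes. By Lemma 3(a) and (b), $Z_h[g]$ differs from a backup by invisible functions. It therefore belongs to $\mathcal C$, and Lemma 3(c) gives $P[(1+\gamma)g]\in\mathcal C$. Repeat until the multiplier of $f$ is at least one, and apply (5). ∎

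### B.4 Proof of Lemma 2

Now $\Delta_h$ need not vanish, and we must cancel its low-degree part.

**Lemma 4.** *Let $\mathcal C$ be closed and contain $P[g]$ for all $g\in\mathcal F_1$. Suppose $\psi$ has degree less than $k$ and $\sum_S|\hat\psi(S)|\le b/(k2^k)$. Then $(u,q,q+\psi)$ is a backup of $\mathcal C$.*

*Proof.* By (O3), $\mathcal C$ contains $(u,q,q)$ and every $(u,q+f_{S,\sigma},q)$. To the latter, apply

$$e\mapsto\Big(e_1,\ e_3,\ \max\Big\{e_3,\ e_2-\frac{b(|S|-1)}k\Big\}\Big).$$

The result is $(u,q,q+\frac bk\mathbf 1\{\xi_S=\sigma\})$.

Take a nonempty $S$ with $\hat\psi(S)\ne0$. Average over the $2^{|S|-1}$ patterns $\sigma$ whose product is the sign of $\hat\psi(S)$. The third component becomes

$$q+\frac{b}{k2^{|S|}}\big(1+\operatorname{sign}(\hat\psi(S))\,\chi_S\big).$$

Give this backup probability $|\hat\psi(S)|\,k2^{|S|}/b$. These probabilities sum to at most one. Give the remainder to $(u,q,q)$. The third component of the mixture is $q+\psi$ plus a constant, which we subtract. ∎

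We now prove Lemma 2. Suppose $P[g]\in\mathcal C$, where $g=\alpha f$ and $\alpha\le1$. Let $\Delta_h$ be the term associated with $g$. By (6), $0\le\Delta_h\le(f-b)_+$. Thus every Fourier coefficient of $\Delta_h$ is at most $\zeta$ in absolute value. Put

$$\eta=\frac\gamma4,\qquad \psi_h=-\frac{1-\eta}{\eta}\,\Delta_h^{<k}.$$

There are at most $N^k$ sets of size less than $k$, so

$$\sum_S|\hat\psi_h(S)|\le\frac{N^k\zeta}{\eta}=\frac b{k2^k}.$$

By Lemmas 3(a) and 4, $(1-\eta)Y_h[g]+\eta\,(u,q,q+\psi_h)$ is a backup of $\mathcal C$. Subtract it from $Z_h[(1-\eta)g]$. The first two components cancel, and the third is

$$(1-\eta)\left[\frac{(\omega_h(u)-\theta_h(u))\,g}{L}-\big(\Delta_h-\Delta_h^{<k}\big)\right].$$

Both terms are invisible. Hence $Z_h[(1-\eta)g]\in\mathcal C$ for every $h$, and Lemma 3(c) gives $P[(1+\gamma)(1-\eta)g]\in\mathcal C$.

Since $(1+\gamma)(1-\eta)\ge1+\gamma/2$, finitely many repetitions bring the multiplier of $f$ to at least one. Then (5) completes the proof. ∎

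### B.5 Proof of Theorem 1

Write $F=NH+2u-q$. Since $0\le q\le u\le H$, we have $NH\le F\le3NH$.

*The functions $f_z$ satisfy the tail condition of Lemma 2.* If $f_z>b$, then $\langle z,\xi\rangle^2>N\sqrt{Nb/(3H)}$. By Hoeffding's inequality, this has probability at most $2\exp(-\frac12\sqrt{Nb/(3H)})$. As $f_z\le3NH$, condition (1) gives $\mathbb E_\xi(f_z-b)_+\le\zeta$.

*Their peaks enlarge $u$.* If $z=\pm\xi$, then $q+f_z-NH=2u$. Otherwise $|\langle z,\xi\rangle|\le N-2$, so $f_z\le(1-1/N)F$ and

$$q+f_z-NH\le2u-F/N\le2u-H\le u.$$

Consequently, at every point $\xi$,

$$2^{-N}\sum_z\max\{u,\ q+f_z-NH\}=(1+2^{1-N})\,u.$$

Thus $(1+2^{1-N})(u,0,0)$ is a backup of $\mathcal E$. Applying (O3) after rescaling gives $(1+2^{1-N})P[0]\in\mathrm{cl}(\mathcal E)$.

*The family is restored at the larger scale.* For each $f\in\mathcal F_1\cup\mathcal F_2$, operation (O1) shows that $\mathrm{cl}(\mathcal E)$ contains

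$$\tfrac12(1+2^{1-N})P[0]+\tfrac12P[f]=\rho\,P\Big[\frac f{2\rho}\Big].$$

So the closed set $\mathcal C=\rho^{-1}\mathrm{cl}(\mathcal E)$ contains every $P[f/(2\rho)]$. Lemma 1 gives $P[f]\in\mathcal C$ for all $f\in\mathcal F_1$. Lemma 2 then gives the same for all $f\in\mathcal F_2$. Hence $\mathcal E\subseteq\mathcal C$. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Proposition 2

Switching rewards are at most $\lambda U\le1$ in absolute value. At every node, $|\hat R^\nu_i(S)|\le U$ when $|S|\ge k$, and $|\hat R^\nu_i(S)|\le U\rho^{-M}$ otherwise. So the reward at time $\tau$ is at most $\lambda2^NU/\beta^N=1$ in absolute value. Averaged over $S$ and $y$, it equals

$$\lambda\sum_S\hat R^\nu_i(S)\chi_S(\xi)=\lambda R^\nu_i(\xi).$$

Continuation values vanish from time $\tau$ onward. We claim that, at a time $t<\tau$ when the chain is at node $\nu$,

$$C_t(X_t,i)=\frac{\lambda}{T-t}\,e^\nu_i(\xi). \tag{7}$$

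This is immediate for mode $0$. At $t=T-1$, the chain is at the sink and both sides are zero.

Let $t<T-1$, and assume (7) at time $t+1$. Given $\tau>t$, we have $\tau=t+1$ with probability $1/(T-t)$. Otherwise the chain follows an edge $\nu\to\nu'$ with some map $G$. The value of mode $i$ is then $\lambda(Ge^{\nu'})_i(\xi)/(T-t-1)$. Therefore

$$C_t(X_t,i)=\frac{\lambda}{T-t}\Big(R^\nu_i(\xi)+\sum_{\nu\to\nu'}\pi\,(Ge^{\nu'})_i(\xi)\Big),$$

which is (7) by (3).

The right side of (7) is a multilinear polynomial in $s$ of degree at most eight. Its coefficients depend only on $t$, $I$, and $\nu$. Let $\phi_t$ concatenate the coefficient vectors for $i=1,2,3$, and let $\phi_t=0$ for $t\ge\tau$. By Parseval's identity, $\|\phi_t\|_2^2\le3\lambda^2U^2\le1$.

Let $w_{t,i}$ contain the corresponding monomials of $s$ in block $i$ and zeros elsewhere, with $w_{t,0}=0$. Then $\|w_{t,i}\|_2\le\sqrt d$, and Assumption 1 holds. The assertion about the first action follows from (2) and (7) at $t=0$. ∎

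### C.2 Proof of Theorem 2

**Parameters.** Given $c$, choose $\ell$ from Assumption 2 for the exponent $9c+2$, and put $k=\ell^2$. The derivations of Section 3 are then fixed finite objects that can be built into the reduction. For large $n$ we have $n\le d\le n^9$. Take

$$M=\left\lceil\frac{(9c+1)\log n}{\log\rho}\right\rceil.$$

Then $d^c\rho^{-M}\le1/n$ and $T=O_c(\log d)$. We can therefore choose $C$ so that $T\le C\log d$ and $1/(C\log d)\le\Gamma/(4\ell)$ for all large $n$.

Suppose a learner as in the theorem exists. We analyze Algorithm 1 on $(n+1)^{9c+2}$ input equations. The learner and its policy are run with polynomial clocks, so the algorithm takes polynomial time on every input. Rational probabilities can be sampled with negligible error.

**Producing long parities.** Suppose the equations come from a secret and the guess of $s_{n+1}$ is correct. An equation that avoids $n+1$ is a uniform $\ell$-sparse equation on $[n]$. An equation that contains $n+1$ becomes a uniform $(\ell-1)$-sparse equation on $[n]$ when its label is multiplied by the guess. Either kind is obtained after $O(n)$ input equations in expectation.

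Every integer $j\in[k,N]$ is a sum of terms equal to $\ell$ or $\ell-1$. Indeed, write $j=a(\ell-1)+r$ with $0\le r<\ell-1$. Then $a\ge r$ and $j=r\ell+(a-r)(\ell-1)$.

Draw $a$ fresh equations of these sizes, and repeat until their supports are disjoint. For large $n$, each attempt succeeds with probability at least $1/2$. By symmetry, the union is a uniform $j$-subset. The product of the labels has bias $\beta^a$, where $a\le N$. Multiplying by an independent sign of mean $\beta^{N-a}$ makes the bias exactly $\beta^N$.

**Producing paths.** The set $S$ is independent of $I$, $\tau$, and the walk, so we may draw it first.

- If $|S|\ge k$, produce an equation of length $|S|$ as above. Place its indices in random order in the positions $S$ of $I$. Fill the other positions uniformly with distinct unused indices, and take the equation's label as $y$.
- If $|S|<k$, draw $I$ uniformly and let $y$ be a fair coin.

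Draw $\tau$ and the walk, and compute the features and tables. None of these steps needs $s$.

The first case is simulated exactly. The second changes the law of a path by at most $\rho^{-M}$ in total variation. The joint law of $d^c$ paths is therefore within $1/n$ of the correct one. Both guesses and their tests together use $O_c(n^{9c+1})$ equations in expectation. By Markov's inequality, the supply runs out with probability $o(1)$, in which case we reject.

**Testing the policy.** For the correct guess, the learned policy is $\Gamma/(4\ell)$-optimal with probability at least $2/3-o(1)$. A wrong first action costs $\Gamma$ even if all later actions are optimal. The first action of such a policy therefore predicts $s_{I_1}$ with error probability at most $1/(4\ell)$.

Take a fresh equation $(J,y)$ that avoids $n+1$. For each $i\in J$, draw $I$ conditionally on $I_1=i$ and use the policy to predict $s_i$. A uniform element of $J$ is uniform on $[n]$. Hence the expected number of wrong predictions is at most $1/4$. Their product equals $\prod_{i\in J}s_i$ with probability at least $3/4$, so its expected product with $y$ is at least $\beta/2$. By Hoeffding's inequality, the test on $n$ such equations passes with probability $1-o(1)$. Algorithm 1 thus accepts with probability at least $2/3-o(1)$.

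If the input labels are uniform, the test labels are independent of the predictions. Algorithm 1 then accepts with probability $o(1)$. This contradicts Assumption 2.

Finally, suppose a learner runs in time $(dTB/\varepsilon)^{c_0}$ for some integer $c_0$. On the stated instances it uses at most $d^{2c_0}$ paths for all large $d$, whatever the constant $C$ is. Taking $c=2c_0$ rules it out. ∎

### C.3 Proof of Corollary 1

Regard a hard instance as an MDP with state $(X_t,i)$ and two actions, duplicating an action when only one is available. The action that leads to mode $j$ has optimal value $r_t(X_t,i,j)+\phi_t(X_t)^\top w_{t,j}$. Give it the feature vector consisting of its reward and block $j$ of $\phi_t(X_t)$, with a zero block for $j=0$. Then $Q^*$ is linear in at most $d+1$ bounded features, with weight norm at most $\sqrt{d+1}$.

Let $\mu_t$ be the product of the law of $X_t$ and the uniform distribution on the eight mode-action pairs. The law of $X_t$ does not depend on the policy, so every state-action law is at most $8\mu_t$.

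One fresh sample path suffices to simulate either an episode of any policy or a transition drawn from $\mu_t$. A polynomial-time RL algorithm would therefore give a learner that contradicts Theorem 2. ∎
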